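Claude

*Autonomous unpublished manuscript*

Article

# The Exact Worst-Case Gain of Gaussian Yield Estimation over Pass/Fail Counting

**Featured Application**

When quality characteristics are Gaussian, these results tell how many inspected parts can be saved by recording measurements instead of pass/fail outcomes.

**Abstract**

For independent Gaussian quality characteristics and a rectangular specification, fitting the mean and variance is known to estimate yield with an asymptotic Mean Squared Error (MSE) no larger than that of counting conforming parts. We determine how far this guarantee can be improved. For i.i.d. Gaussian samples with unknown mean and nonsingular covariance, in any fixed dimension and for any Borel specification region, the asymptotic ratio of the two MSEs is at most a constant $\kappa_*$ with $0.6649<\kappa_*<0.6650$. No estimator has a better guarantee: for every compact convex region with nonempty interior, the minimax ratio tends to $\kappa_*$. These results follow from a sharp Gaussian inequality. For every prescribed measure, we find all sets with the largest Hermite weight in degrees one and two. For measures above $1/2$ they are slabs, which are off-centre below $2\Phi(\sqrt3)-1\approx0.9167$ and centred from that value on. We also show that the classical unbiased estimator has an MSE ratio of at most $2/3+1/N$ for every sample size $N\ge3$, whatever the dimension.

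**Keywords:** yield estimation; minimax lower bounds; Hermite expansion; Gaussian quadratic forms; Fisher information

## 1. Introduction

The yield of a process is the probability that its quality characteristics lie in a specification region. It can be estimated by counting conforming parts, or by fitting a distribution to the measurements and integrating it over the region. The second approach needs more detailed data and a model, so one would like to know what it is guaranteed to give in return.

Sano et al. [1] proved that the Gaussian plug-in estimator has an asymptotic MSE at most equal to that of counting, for intervals and for boxes with uncorrelated coordinates. They also found the largest difference between the two MSEs for a centred process, and they left correlated characteristics for future work. Their guarantee is that a ratio of MSEs is at most $1$. We ask for the smallest constant that can replace $1$ when the estimator, the covariance, the dimension and the region are all arbitrary.

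Comparisons of this kind have a long history in acceptance sampling. Wouters and van Zuylen [2] computed the Pitman efficiency of inspection by attributes relative to inspection by variables for a normal characteristic. Minimum variance unbiased estimators were developed in [3–5] and compared with maximum likelihood in [6]. A bound valid for all regions requires the solution of an extremal problem, because the efficient variance equals the Hermite weight of the standardized region in degrees one and two.

For degree one alone, which corresponds to a known covariance, half-spaces are extremal. This gives the constant $2/\pi$ familiar from one-bit mean estimation [7]. For degrees up to two, the standard tool is the hypercontractive level-two inequality. It bounds the weight of a set of measure $\alpha\le1/e$ by $e^2\alpha^2\ln^2(1/\alpha)$ [8] (Section 9.5), and it is not sharp. Galatan [9] recently proved that $\mathbb E|F|\le\sqrt{2/\pi}\,\|F\|_2$ on each homogeneous Wiener chaos. This bounds the weight in any single degree, but it covers neither a sum of two degrees nor a prescribed measure. Extremal tail probabilities of Gaussian quadratic forms without linear terms are studied in [10–13]. The closest of these works is that of Hallman [13], who fixes the variance and obtains comparisons beyond a threshold whose location is left as a conjecture. Our problem requires linear terms and all thresholds. To our knowledge, its solution has not been given before.

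This article makes the following contributions, all within the Gaussian model:

- The exact maximum of the Hermite weight in degrees one and two, for every measure and dimension, with all cases of equality (Theorem 1).
- The optimal constant $\kappa_*<2/3$ in the comparison of [1], valid also for correlated characteristics and arbitrary regions (Theorem 2), and a finite-sample version for an unbiased estimator (Theorem 3).
- A matching asymptotic lower bound for all estimators, on every compact convex region with nonempty interior (Theorem 4).

Section 2.1 solves the extremal problem, and Section 2.2 treats arbitrary estimators. Section 3 evaluates the bounds, and Section 4 concludes. The proofs are in Appendices A–E.

## 2. Materials and Methods

### 2.1. Efficient Estimation of Yields

**A. Problem formulation**

Let $\boldsymbol y_1,\dots,\boldsymbol y_N$ be independent samples from $\mathcal N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^D$, with both parameters unknown. In the *full model*, $\boldsymbol\Sigma$ is any positive definite matrix. In the *diagonal model* of [1], it is also diagonal. The specification region $S$ is a Borel set such that $S$ and its complement both have positive Lebesgue measure. The yield $p=\Pr(\boldsymbol y_1\in S)$ then lies in $(0,1)$.

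The counting estimator $\hat p_1=N^{-1}\sum_n\mathbf 1_S(\boldsymbol y_n)$ has MSE $p(1-p)/N$. We assess an estimator $\hat p$ by the ratio

$$
\mathcal R_N(\hat p)=\frac{\mathbb E[(\hat p-p)^2]}{p(1-p)/N}.\tag{1}
$$

The plug-in estimator $\hat p_2$ is the probability of $S$ under the Gaussian law with the sample mean and sample covariance. In the diagonal model, only the sample variances are used.

**B. Efficient variance**

Let $\boldsymbol X$ have the standard Gaussian law $\gamma$ on $\mathbb R^D$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The standardized region $A=\boldsymbol\Sigma^{-1/2}(S-\boldsymbol\mu)$ satisfies $\gamma(A)=p$. Let $\mathcal H\subset L^2(\gamma)$ be the space of mean-zero polynomials of degree at most two, and let $\Pi$ be the orthogonal projection onto it. Define

$$
V(A)=\|\Pi\mathbf 1_A\|_2^2=\big|\mathbb E[\boldsymbol X\mathbf 1_A]\big|^2+\tfrac12\big\|\mathbb E[(\boldsymbol X\boldsymbol X^\top-\boldsymbol I)\mathbf 1_A]\big\|_F^2.\tag{2}
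$$

Define $V_{\rm diag}(A)$ in the same way, using the subspace spanned by the functions $x_j$ and $x_j^2-1$. Then $V_{\rm diag}(A)\le V(A)$, with equality if $\mathbf 1_A$ depends only on $x_1$. The next lemma collects standard facts.

**Lemma 1** (efficient variance)**.** *Fix $D$, $S$ and $(\boldsymbol\mu,\boldsymbol\Sigma)$. In the full model:*

1. *$N\,\mathbb E[(\hat p_2-p)^2]\to V(A)$.*
2. *Every unbiased estimator has MSE at least $V(A)/N$.*
3. *For every sequence of estimators and every neighbourhood $\mathcal U$ of $(\boldsymbol\mu,\boldsymbol\Sigma)$, $\liminf_N\sup_{\mathcal U}N\,\mathbb E[(\hat p-p)^2]\ge V(A)$.*

*The same statements hold in the diagonal model with $V_{\rm diag}$ in place of $V$.*

The proof is in Appendix A. In this notation, Theorems 1 and 2 of [1] are instances of Bessel's inequality, $V(A)\le p(1-p)$.

**C. Least favourable specification intervals**

Consider the half-line $[0,\infty)$ and the intervals $[c-w,c+w]$ in the following two families:

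$$
\begin{aligned}
&\text{centred:}&&c=0,\quad w\ge\sqrt3;\\
&\text{off-centre:}&&c=\sqrt{u\coth u-1},\quad w=u/c,\quad u>0.
\end{aligned}\tag{3}
$$

To each interval we attach a polynomial of mean zero and variance one, and a threshold:

$$
q(x)=\frac{(x-c)^2-1-c^2}{\sqrt{2+4c^2}},\qquad t=\frac{w^2-1-c^2}{\sqrt{2+4c^2}}.\tag{4}
$$

For the half-line we take $q(x)=-x$ and $t=0$. In every case the set equals $\{q\le t\}$. Put $p_0=2\Phi(\sqrt3)-1$.

**Lemma 2** (parametrization by yield)**.** *For each $p\in[1/2,1)$, exactly one of these sets has Gaussian measure $p$. Denote it by $I_p$, and its polynomial and threshold by $q_p$ and $t_p$. The map $p\mapsto t_p$ is a continuous increasing bijection from $[1/2,1)$ onto $[0,\infty)$. Moreover,*

$$
M(p):=V(I_p)=\begin{cases}
1/(2\pi),&p=1/2\ \text{(half-line)},\\[2pt]
\big(\varphi(c-w)-\varphi(c+w)\big)^2\big(1+\frac1{2c^2}\big),&1/2<p<p_0\ \text{(off-centre)},\\[2pt]
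2w^2\varphi(w)^2,&p_0\le p<1\ \text{(centred)}.
\end{cases}\tag{5}
$$

The proof is in Appendix B. For $p<1/2$ we set $M(p)=M(1-p)$.

**D. Sharp comparison of MSEs**

**Theorem 1** (sharp inequality in degrees one and two)**.** *Let $D\ge1$, and let $A\subset\mathbb R^D$ be a Borel set with $\gamma(A)=p\in(0,1)$. Then*

$$
V(A)\le M(p).\tag{6}
$$

*For $p\ge1/2$, equality holds if and only if $A=\{\boldsymbol x:\langle\boldsymbol x,\boldsymbol e\rangle\in I_p\}$ up to a null set, for some unit vector $\boldsymbol e$. For $p<1/2$, the extremal sets are the complements of those for $1-p$.*

Theorem 1 follows by duality from a statement about polynomials.

**Proposition 1** (extremal quadratic polynomials)**.** *Let $t\ge0$, and let $p$ satisfy $t_p=t$. In every dimension, the maximizers of $\mathbb E(q-t)_+$ over $q\in\mathcal H$ with $\|q\|_2=1$ are exactly the polynomials $q_p(\langle\boldsymbol x,\boldsymbol e\rangle)$ with $|\boldsymbol e|=1$.*

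The proof, in Appendix C, expresses variations of the objective through the density of $q$ plus independent exponential variables. This device, and the use of the modes of such densities, come from [10–12]. We add one exponential variable for each distinct eigenvalue of the quadratic part of $q$. The resulting density is log-concave even when $q$ has linear terms, and this conflicts with the optimality conditions unless there is only one eigenvalue. A third-order variation then reduces $q$ to one variable.

Define

$$
\kappa(p)=\frac{M(p)}{p(1-p)},\qquad\kappa_*=\sup_{0<p<1}\kappa(p).\tag{7}
$$

**Theorem 2** (optimal constant)**.** *The supremum in (7) is attained at some $p_*\in(1/2,p_0]$, and*

$$
0.6649<\kappa_*<0.6650.
$$

*In either model, for every fixed $D$, $S$ and $(\boldsymbol\mu,\boldsymbol\Sigma)$,*

$$
\lim_{N\to\infty}\mathcal R_N(\hat p_2)\le\kappa(p)\le\kappa_*.\tag{8}
$$

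*Both inequalities are equalities when $D=1$ and $A=I_{p_*}$.*

Theorems 1 and 2 are proved in Appendix D.

### 2.2. Limits for Arbitrary Yield Estimators

**A. A finite-sample guarantee in every dimension**

Statement (8) is pointwise in the parameters. For a uniform statement we use a different estimator. Let $\boldsymbol U$ be independent of the data and uniform on the sphere $\{\sum_nU_n=1,\ \sum_nU_n^2=1\}\subset\mathbb R^N$. Set

$$
\hat p_3=\Pr\Big(\sum_{n=1}^NU_n\boldsymbol y_n\in S\ \Big|\ \boldsymbol y_1,\dots,\boldsymbol y_N\Big).\tag{9}
$$

This is the classical Rao–Blackwell estimator of the full model [3–5], in a form that also makes sense when $D\ge N$.

**Theorem 3** (dimension-free upper bound)**.** *The estimator $\hat p_3$ is unbiased. For every $N\ge3$, $D$, $S$ and $(\boldsymbol\mu,\boldsymbol\Sigma)$,*

$$
\mathcal R_N(\hat p_3)\le\kappa(p)+\frac{3(1-\kappa(p))}{N}\le\frac23+\frac1N.\tag{10}
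$$

**B. A matching lower bound**

**Theorem 4** (minimax ratio)**.** *Fix $D\ge1$ and a compact convex set $S\subset\mathbb R^D$ with nonempty interior. In either model,*

$$
\lim_{N\to\infty}\ \inf_{\hat p}\ \sup_{\boldsymbol\mu,\boldsymbol\Sigma}\ \mathcal R_N(\hat p)=\kappa_*,\tag{11}
$$

*where the infimum is over all estimators. For an unbiased estimator, the supremum is at least $\kappa_*$ for every $N$.*

Theorems 3 and 4 are proved in Appendix E.

**C. Discussion**

Theorem 4 applies to every bounded interval and box considered in [1]. The constant $1$ of that paper can therefore be lowered to $\kappa_*$, and no change of estimator lowers it further.

The results also limit what a pass/fail gauge can reveal about the process. Along any smooth curve of nonsingular Gaussian laws, the standardized score $\ell$ belongs to $\mathcal H$. The Fisher information of a pass/fail outcome is then

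$$
\frac{(\mathbb E[\ell\,\mathbf 1_A])^2}{p(1-p)}\le\kappa(p)\,\mathbb E[\ell^2].
$$

So $\kappa_*$ is the largest fraction of Fisher information that such an outcome can retain. It takes the place of $2/\pi$ when the covariance may vary along with the mean.

A gain of this kind does not hold for all parametric models. In the Laplace location model, let $S$ be a half-line ending at the true median. The score is an affine function of $\mathbf 1_S$, so the efficient variance equals $p(1-p)$.

## 3. Results

Table 1 evaluates formulas (3) and (5). No simulation is involved.

**Table 1.** Least favourable standardized intervals and the largest asymptotic MSE ratio at each yield.

| Parameter | Interval $I_p$ | Yield $p$ | $M(p)$ | $\kappa(p)$ |
|---|---|---|---|---|
| half-line | $[0,\infty)$ | 0.5000 | 0.1592 | 0.637 |
| $u=5$ | $[-0.500,\ 4.500]$ | 0.6914 | 0.1395 | 0.654 |
| $u=3$ | $[-0.694,\ 3.533]$ | 0.7559 | 0.1221 | 0.662 |
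| $u=2.1$ | $[-0.868,\ 3.025]$ | 0.8060 | 0.1040 | 0.665 |
| $u=1$ | $[-1.228,\ 2.347]$ | 0.8808 | 0.0684 | 0.652 |
| $w=\sqrt3$ | $[-1.732,\ 1.732]$ | 0.9167 | 0.0475 | 0.623 |
| $w=2$ | $[-2,\ 2]$ | 0.9545 | 0.0233 | 0.537 |
| $w=3$ | $[-3,\ 3]$ | 0.9973 | $3.54\times10^{-4}$ | 0.131 |

The off-centre interval with $u=2.1$ comes within $10^{-4}$ of $\kappa_*$. At high yields the guaranteed gain is much larger. For example, at the yield of the last row and with $N=100$, (10) gives $\mathcal R_N(\hat p_3)<0.16$ for every region, covariance and dimension.

As the defect rate $\alpha=1-p$ tends to zero, we have $\alpha\sim2\varphi(w)/w$ and $w^2\sim2\ln(1/\alpha)$. Hence

$$
M(1-\alpha)\sim2\alpha^2\ln^2(1/\alpha).
$$

The sharp leading constant is thus $2$, where the hypercontractive bound has $e^2$.

## 4. Conclusions

For Gaussian quality characteristics, measuring gives an asymptotic MSE of at most $\kappa_*\approx0.665$ times that of counting. On compact convex specifications with nonempty interior, no estimator improves this worst-case factor. At each yield of at least one half, the least favourable region constrains a single linear combination of the characteristics. Correlation, high dimension and complicated shapes therefore never give a larger efficient variance than the worst scalar interval with the same yield.

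The results assume an exactly Gaussian law. The exact minimax ratio at finite $N$, and the corresponding constants for other families of distributions, are not determined here.

## Notations and Abbreviations

| Symbol | Meaning |
|---|---|
| MSE | Mean Squared Error |
| $S$, $A$ | Specification region and its standardized version |
| $\hat p_1,\hat p_2,\hat p_3$ | Counting, plug-in and Rao–Blackwell estimators |
| $\mathcal R_N$ | MSE relative to counting |
| $\mathcal H$, $\Pi$ | Mean-zero polynomials of degree at most two, and the projection onto them |
| $V(A)$ | Hermite weight of $\mathbf 1_A$ in degrees one and two |
| $I_p,q_p,t_p$ | Extremal interval, polynomial and threshold |
| $M(p),\kappa(p),\kappa_*$ | Largest weight, largest ratio, and maximum of that ratio over $p$ |

## Appendix A. Proof of Lemma 1

Let $\vartheta$ be the parameter of the model and $J$ its Fisher information matrix. The yield is a smooth function of $\vartheta$, and its gradient is the expectation of $\mathbf 1_S$ times the score vector. Hence $\nabla p^\top J^{-1}\nabla p$ is the squared norm of the projection of $\mathbf 1_A$ onto the span of the standardized scores. That span is $\mathcal H$ in the full model. In the diagonal model it is the span of the $x_j$ and $x_j^2-1$.

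Part 2 is now the Cramér–Rao inequality. Part 3 is the Hájek–Le Cam local asymptotic minimax theorem for squared error [14] (Theorem 8.11).

For Part 1, the sample moments $\hat\vartheta$ satisfy $\sqrt N(\hat\vartheta-\vartheta)\Rightarrow\mathcal N(0,J^{-1})$ and $\mathbb E|\hat\vartheta-\vartheta|^4=O(N^{-2})$. The yield is bounded and smooth, so $|\hat p_2-p|\le C|\hat\vartheta-\vartheta|$. The delta method and uniform integrability give the limit. □

## Appendix B. Proof of Lemma 2

For any interval $[a,b]=[c-w,c+w]$, put $u=cw$. Then $\Pi\mathbf 1_{[a,b]}=m_1x+\frac12m_2(x^2-1)$ and $V([a,b])=m_1^2+m_2^2/2$, where

$$
\begin{aligned}
m_1&=\varphi(a)-\varphi(b)=2C_0\sinh u,\\
m_2&=a\varphi(a)-b\varphi(b)=2C_0(c\sinh u-w\cosh u),
\end{aligned}
$$

and $C_0=e^{-(c^2+w^2)/2}/\sqrt{2\pi}$. For $c,w>0$ it follows that

$$
m_1=-c\,m_2\iff c^2=u\coth u-1.\tag{A1}
$$

These formulas give the values in (5) for both families. For the half-line, $m_1=\varphi(0)$ and $m_2=0$.

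On the off-centre family, define the following functions of $u$:

$$
\lambda=c^2,\qquad v=\frac{u^2}{\sinh^2u},\qquad\eta=w^2-1-\lambda,\qquad B=\eta-2v.
$$

From $v=(1+\lambda)^2-u^2$ and $w^2=u^2/\lambda$ we obtain

$$
u\lambda'=1+\lambda-v=\lambda\eta,\qquad\eta=1+\frac{1-v}{\lambda}>1,\tag{A2}
$$

$$
u\eta'=(2-\eta)(\eta+1+\lambda)-\lambda\eta=\eta-\eta^2+2v.\tag{A3}
$$

The Taylor series at zero begins $\eta=2-2u^2/15+\cdots$, so $\eta'<0$ for small $u>0$. At a first positive zero of $\eta'$ we would have $\eta''\ge0$. But differentiating (A3) at that point gives $u\eta''=2v'<0$. Therefore $\eta'<0$ for all $u>0$, and $1<\eta<2$. By (A3),

$$
B=\eta(2-\eta)-u\eta'>\eta(2-\eta)>0.\tag{A4}
$$

Since $\lambda$ increases from $0$ to $\infty$, the threshold $t=\eta/\sqrt{2+4\lambda}$ decreases strictly from $\sqrt2$ to $0$.

Next consider the yield $p(u)=\Phi(b)-\Phi(a)$. We have $uc'=c\eta/2$ and $uw'=w(1-\eta/2)$. Also $\varphi(a)+\varphi(b)=m_1\coth u$ and $w\coth u=(1+\lambda)/c$. Hence

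$$
up'(u)=\frac{m_1}{2c}\big[(1+\lambda)(2-\eta)-\lambda\eta\big]=-\frac{m_1B}{2c}<0.\tag{A5}
$$

As $u\to0$, $(c,w)\to(0,\sqrt3)$. As $u\to\infty$, $c\to\infty$ and $w-c=(u-\lambda)/c\to0$. Thus $p(u)$ decreases strictly from $p_0$ to $1/2$.

On the centred family, as $w$ increases from $\sqrt3$, the yield increases from $p_0$ to $1$, and $t=(w^2-1)/\sqrt2$ increases from $\sqrt2$ to $\infty$. □

## Appendix C. Proof of Proposition 1

Fix $t\ge0$. A maximizer $q$ exists by compactness. The maximum is positive, so $\Pr(q>t)>0$. Since $q$ has mean zero and variance one, also $\Pr(q<t)>0$.

After an orthogonal change of variables, and dropping the variables on which $q$ does not depend,

$$
q=q_\theta:=\sum_{j=1}^k\Big(\sqrt{\beta_j}\,x_j+\frac{s_j}2(x_j^2-1)\Big),\qquad\beta_j\ge0,\quad(\beta_j,s_j)\ne(0,0),
$$

where $\theta=(\beta_j,s_j)_{j\le k}$. Let $R_0$ be the set of distinct values among $s_1,\dots,s_k$. Define

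$$
\Lambda_\theta[\psi]=\sum_{j=1}^k\Big(\beta_j\psi(s_j)+\int_0^{s_j}r\psi(r)\,dr\Big),\qquad\psi_\xi(r)=\frac1{1-ir\xi}.
$$

The $j$th summand of $q_\theta$ has characteristic function

$$
(1-is_j\xi)^{-1/2}\exp\Big(-\frac{is_j\xi}2-\frac{\beta_j\xi^2}{2(1-is_j\xi)}\Big).
$$

Consequently,

$$
\mathbb Eq_\theta^2=\Lambda_\theta[1],\qquad\chi_\theta(\xi):=\mathbb Ee^{i\xi q_\theta}=\exp\big(-\tfrac12\xi^2\Lambda_\theta[\psi_\xi]\big).\tag{A6}
$$

Call $\tilde\theta$ *admissible* if it lies in a sufficiently small fixed neighbourhood of $\theta$, all $\tilde\beta_j\ge0$, and $\tilde s_j=0$ whenever $s_j=0$. Uniformly over admissible $\tilde\theta$,

$$
|\chi_{\tilde\theta}(\xi)|\le\begin{cases}C(1+|\xi|)^{-k/2},&0\notin R_0,\\ e^{-\xi^2/C},&0\in R_0.\end{cases}\tag{A7}
$$

### Appendix C.1. Auxiliary Densities

Let $R=\{r_1,\dots,r_m\}$ be a nonempty multiset of real numbers, with zero allowed only if $0\in R_0$. Let $E,E_1,E_2,\dots$ be independent standard exponential variables, independent of $q$. The density of $q+\sum_lr_lE_l$ is

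$$
g_R(x)=\frac1{2\pi}\int e^{-ix\xi}\chi_\theta(\xi)\prod_{l=1}^m\psi_\xi(r_l)\,d\xi.
$$

By (A7), $g_R\in C^{m-1}$. Put $h(r)=g_{\{r\}}(t)$, which is smooth for $r\ne0$. Differentiation under the integral gives

$$
g_R+r\,g_R'=g_{R\setminus\{r\}}\qquad(r\in R,\ m\ge2),\tag{A8}
$$

$$
h'(r)=-g_{\{r,r\}}'(t),\qquad h''(r)=2g_{\{r,r,r\}}''(t)\qquad(r\ne0).\tag{A9}
$$

In (A8), one copy of $r$ is removed. For $r\ne0$ we also have $h(r)=|r|^{-1}\mathbb E\big[e^{-(t-q)/r}\mathbf 1_{\{(t-q)/r>0\}}\big]$, and therefore

$$
0<h(r)\le1/|r|.\tag{A10}
$$

**Lemma A1.** *Suppose that $R$ contains $R_0$, $|R|\ge2$, $g_R(t)>0$ and $g_R'(t)=0$. Then adjoining any $r\ne0$ to $R$ gives $g_{R\uplus\{r\}}(t)<g_R(t)$.*

**Proof of Lemma A1.** Group the summands of $q$ according to the value $s$ of $s_j$. For $s\ne0$, add one variable $sE$, which has the law of $(s/2)\chi_2^2$, to its group. The result is an affine image of a noncentral chi-square variable with $n\ge3$ degrees of freedom.

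Such a variable has a log-concave density [15]. Indeed, let $\zeta\ge0$ be its noncentrality and let $j_l$ be the positive zeros of the Bessel function $J_{n/2-1}$. By the product formula for Bessel functions, the density on $x>0$ is proportional to

$$
x^{n/2-1}e^{-x/2}\prod_l\big(1+\zeta x/j_l^2\big).
$$

The group with $s=0$, if present, is Gaussian. The remaining exponential variables also have log-concave densities. Convolution preserves log-concavity, so $g_R$ is log-concave.

The hypotheses now show that $t$ is a global maximum of $g_R$. Since $g_R$ vanishes at infinity, $g_{R\uplus\{r\}}(t)=\mathbb E\,g_R(t-rE)<g_R(t)$. □

### Appendix C.2. Variation Formula

**Lemma A2.** *For admissible $\tilde\theta$, put $\Gamma=\Lambda_{\tilde\theta}-\Lambda_\theta$ and $\delta=\sup_\xi\omega(\xi)|\Gamma[\psi_\xi]|$. Here $\omega(\xi)=1+|\xi|$ if $0\notin R_0$, and $\omega=1$ otherwise. Then*

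$$
\mathbb E(q_{\tilde\theta}-t)_+-\mathbb E(q_\theta-t)_+=\tfrac12\Gamma[h]+O(\delta^\nu),\tag{A11}
$$

*where $\nu=5/4$ if $k=1$, and $\nu=7/4$ if $k\ge2$.*

**Proof of Lemma A2.** Both polynomials have mean zero. Using $x_+=(x+|x|)/2$ and $|x|=\pi^{-1}\int(1-\cos x\xi)\xi^{-2}d\xi$, the left side of (A11) equals

$$
\frac1{2\pi}\int e^{-it\xi}\,\frac{\chi_\theta(\xi)-\chi_{\tilde\theta}(\xi)}{\xi^2}\,d\xi.
$$

By (A6), $\chi_{\tilde\theta}=\chi_\theta e^z$ with $z=-\frac12\xi^2\Gamma[\psi_\xi]$. The signed measure $\Gamma$ is supported on the segments between $s_j$ and $\tilde s_j$. By Fubini's theorem, the term linear in $z$ contributes $\frac12\Gamma[h]$.

The modulus of the exponential on a segment is largest at an endpoint. Hence

$$
|\chi_{\tilde\theta}-\chi_\theta-z\chi_\theta|\le2\max(|\chi_\theta|,|\chi_{\tilde\theta}|)\min(|z|,|z|^2).
$$

Since $\min(|z|,|z|^2)\le|z|^\nu$, the remainder is at most a constant times

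$$
\delta^\nu\int\max(|\chi_\theta|,|\chi_{\tilde\theta}|)\,|\xi|^{2\nu-2}\omega(\xi)^{-\nu}\,d\xi.
$$

This integral is uniformly bounded by (A7), because $\nu<1+k/2$. □

To bound $\delta$ below, we use two facts. First, $|\psi_\xi|\le1$. Second, $(1+|\xi|)(|\psi_\xi(r)|+|\partial_r\psi_\xi(r)|)$ is bounded, uniformly in $\xi$, for $r$ in compact sets that avoid zero. Every variation below has $\Gamma[1]=0$. It therefore preserves the variance, and the left side of (A11) is at most zero.

### Appendix C.3. Reduction to One Variable

If $R_0=\{0\}$, then $q$ is linear and depends on one variable after a rotation. In this subsection we assume that $R_0\ne\{0\}$.

**Lemma A3.** *The function $h$ takes a single value $L>0$ on $R_0$. Moreover, $s\,h'(s)\ge0$ for every nonzero $s\in R_0$.*

**Proof of Lemma A3.** The variance of the $j$th summand can be changed by a small $\varepsilon$ of either sign. If $\beta_j>0$, add $\varepsilon$ to $\beta_j$. Otherwise $s_j\ne0$, and we add $2\varepsilon$ to $s_j^2$. In both cases $\Lambda_\theta[h]$ changes by $\varepsilon h(s_j)+O(\varepsilon^2)$.

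Make opposite changes at two indices $j$ and $l$. Then $\delta=O(|\varepsilon|)$ and $\Gamma[h]=\varepsilon(h(s_j)-h(s_l))+O(\varepsilon^2)$. Lemma A2 forces $h(s_j)=h(s_l)$. The common value is positive by (A10).

Now let $s=s_j\ne0$ and $s_\varepsilon=(1-\varepsilon)s$, with $\varepsilon>0$ small. Replace $s_j$ by $s_\varepsilon$, and increase $\beta_j$ by $\int_{s_\varepsilon}^sr\,dr>0$. Then

$$
\Gamma[\psi]=\beta_j\big(\psi(s_\varepsilon)-\psi(s)\big)+\int_{s_\varepsilon}^sr\big(\psi(s_\varepsilon)-\psi(r)\big)\,dr.
$$

If $\beta_j>0$, then $\delta=O(\varepsilon)$ and $\Gamma[h]=-\beta_js\,h'(s)\varepsilon+O(\varepsilon^2)$. If $\beta_j=0$, then $\delta=O(\varepsilon^2)$ and $\Gamma[h]=-\frac12s^3h'(s)\varepsilon^2+O(\varepsilon^3)$. In both cases Lemma A2 gives $s\,h'(s)\ge0$. □

**Lemma A4.** *The set $R_0$ has exactly one element.*

**Proof of Lemma A4.** Suppose that $|R_0|\ge2$, and choose $s\in R_0$ of largest modulus. Then $s\ne0$. If $h'(s)=0$, put $\bar s=s$. Otherwise $s\,h'(s)>0$, so $h(r)>L$ when $r/s$ is slightly larger than $1$. By (A10) and continuity, there is then a point $\bar s$ with $\bar s/s>1$ and $h(\bar s)=L$. This point is not in $R_0$.

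Let $R_1=R_0\uplus\{\bar s\}$. We claim that every nonempty sub-multiset $R$ of $R_1$ satisfies

$$
g_R(t)=L,\qquad\text{and}\qquad g_R'(t)=0\ \text{ if }|R|\ge2.
$$

For singletons this is already known. We proceed by induction on $|R|$. If $R$ has two distinct elements $r$ and $\bar r$, then (A8) gives

$$
g_R(t)+r\,g_R'(t)=L=g_R(t)+\bar r\,g_R'(t),
$$

which proves the claim for $R$. The only other case is $R=\{s,s\}$, and it occurs only when $h'(s)=0$. Then (A9) gives $g_R'(t)=0$, and (A8) gives $g_R(t)=L$.

In particular, $g_{R_0}(t)=L>0$ and $g_{R_0}'(t)=0$. Lemma A1 gives $g_{R_1}(t)<L$, which contradicts the claim. □

**Lemma A5.** *We have $k=1$.*

**Proof of Lemma A5.** By Lemma A4, all the $s_j$ equal some $s\ne0$. Suppose that $k\ge2$. After rotating these $k$ variables, we may assume that $\beta_2=0$. Replace $s_2$ by $s_\varepsilon=(1-\varepsilon)s$, and increase $\beta_1$ by $\int_{s_\varepsilon}^sr\,dr$. Then

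$$
\Gamma[\psi]=s^2\int_0^\varepsilon(1-\tau)\big(\psi(s)-\psi(s-s\tau)\big)\,d\tau.
$$

Thus $\delta=O(\varepsilon^2)$, and the error in (A11) is $O(\varepsilon^{7/2})$. Since $\Gamma[h]=\frac12s^3h'(s)\varepsilon^2+O(\varepsilon^3)$, maximality gives $s\,h'(s)\le0$. Together with Lemma A3, this shows that $h'(s)=0$. Consequently,

$$
\Gamma[h]=-\tfrac16s^4h''(s)\varepsilon^3+O(\varepsilon^4),
$$

and maximality gives $h''(s)\ge0$.

On the other hand, (A8) and (A9) give $g_{\{s,s\}}'(t)=0$ and $g_{\{s,s\}}(t)=L$. Apply (A8) and its derivative to $\{s,s,s\}$, and then use Lemma A1:

$$
\tfrac12s^2h''(s)=s^2g_{\{s,s,s\}}''(t)=-s\,g_{\{s,s,s\}}'(t)=g_{\{s,s,s\}}(t)-g_{\{s,s\}}(t)<0.
$$

This is a contradiction. □

### Appendix C.4. Identification of the Maximizer

**Proof of Proposition 1.** We now know that $q$ depends on one variable $x$. Let $G=\{q>t\}$. For every unit vector $f\in\mathcal H$,

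$$
\mathbb E[(f-t)\mathbf 1_G]\le\mathbb E(f-t)_+\le\mathbb E[(q-t)\mathbf 1_G].
$$

So $q$ maximizes $\mathbb E[f\mathbf 1_G]$, and the maximum is positive. Therefore

$$
\Pi\mathbf 1_G=\sqrt{V(G)}\;q.\tag{A12}
$$

If $q$ is linear, we may take $q=-x$. Then (A12) requires $0=\mathbb E[(X^2-1)\mathbf 1_G]=t\varphi(t)$. Hence $t=0$ and $q=q_{1/2}$.

Otherwise, after a reflection, there are $c\ge0$ and $w>0$ such that $(q,t)$ equals the pair in (4) multiplied by a common sign. The set $G$ is the interior or the exterior of $[c-w,c+w]$. There are two cases.

*Case $c>0$.* By (A12), $m_1x+\frac12m_2(x^2-1)$ is a multiple of $x^2-1-2cx$. Thus $m_1=-c\,m_2$, and (A1) places the interval in the off-centre family.

*Case $c=0$.* Here $s=\pm\sqrt2$ and $t=\frac s2(w^2-1)$. The variable $q+sE_1+sE_2$ has the law of $\frac s2(\chi_5^2-1)$. Let $f_5(x)\propto x^{3/2}e^{-x/2}$ be the density of $\chi_5^2$. Lemma A3 and (A9) give

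$$
0\le s\,h'(s)=-\frac4{|s|}f_5'(w^2).
$$

Hence $w^2\ge3$, and the interval is in the centred family.

In both cases $w^2-1-c^2>0$, by (A2) in the first. Since $t\ge0$, the common sign is positive. Every maximizer is therefore $q_p(\langle\boldsymbol x,\boldsymbol e\rangle)$ for some $p$ with $t_p=t$, and Lemma 2 shows that this $p$ is unique. By rotation invariance, every unit vector $\boldsymbol e$ gives a maximizer. □

## Appendix D. Proof of Theorems 1 and 2

**Proof of Theorem 1.** Since $V(A)=V(A^c)$, we may assume that $p\ge1/2$. Applying (A12) to $q_p$ gives

$$
\mathbb E(q_p-t_p)_+=\sqrt{M(p)}-t_p(1-p).
$$

Let $A$ have any measure $\tilde p$, and choose a unit vector $q\in\mathcal H$ with $\mathbb E[q\mathbf 1_{A^c}]=\sqrt{V(A)}$. By Proposition 1,

$$
\sqrt{V(A)}\le\mathbb E(q-t_p)_++t_p(1-\tilde p)\le\sqrt{M(p)}-t_p(\tilde p-p).\tag{A13}
$$

Taking $\tilde p=p$ proves (6).

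Equality in the second step of (A13) forces $q=q_p(\langle\boldsymbol x,\boldsymbol e\rangle)$. Equality in the first forces $A^c=\{q>t_p\}$ up to a null set. Conversely, these sets have weight $M(p)$ by (2) and rotation invariance. □

**Lemma A6.** *The function $M$ is continuously differentiable on $[1/2,1)$, and $M'(1/2)=0$. On the off-centre family, its derivatives with respect to $p$ satisfy*

$$
M'=-\frac{m_1\eta}{c},\qquad M''=-2+\frac{\eta(2-\eta)^2}{B}<-\eta<-1.\tag{A14}
$$

**Proof of Lemma A6.** Use (A13) with $A=I_{\tilde p}$, and then exchange $p$ and $\tilde p$. Since $t_p$ is continuous, we obtain $(\sqrt M)'=-t_p$. This proves the first statement.

On the off-centre family, $\sqrt M=m_1\sqrt{2+4\lambda}/(2c)$ and $t=\eta/\sqrt{2+4\lambda}$. This gives the formula for $M'$. By (A2), (A4) and (A5),

$$
M''=2t^2-2\sqrt M\,\frac{dt}{dp}=\frac{\eta^2}{1+2\lambda}+\frac2B\Big(\eta(2-\eta)-B-\frac{\lambda\eta^2}{1+2\lambda}\Big).
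$$

From (A2) we have $2\lambda-B=(1+2\lambda)(2-\eta)$. Substituting this identity gives the formula for $M''$. The inequalities follow from (A4) and $1<\eta<2$. □

**Proof of Theorem 2.** By symmetry, it suffices to consider $p\ge1/2$. On the centred family, $M/(1-p)=w^2\varphi(w)^2/\Phi(-w)$. Mills' inequality $\varphi(w)/\Phi(-w)<w+1/w$ shows that the logarithmic derivative of this quantity with respect to $w$ is less than $(3-w^2)/w\le0$. Hence $\kappa$ decreases on $[p_0,1)$, and its supremum is attained on $[1/2,p_0]$.

We next evaluate (3), (5) and (A14) at $u=2.1$, and write $p_1=p(2.1)$. To within one unit in the last digit shown,

$$
c=1.0788606,\qquad w=1.9464980,\qquad p_1=0.8059619,
$$

$$
M(p_1)=0.1039846,\qquad M'(p_1)=-0.40621.
$$

It follows that $\kappa_*\ge\kappa(p_1)>0.6649$. Since $\kappa(1/2)=2/\pi<0.64$, the maximum is not at $1/2$.

For the upper bound, put $H(p)=0.665\,p(1-p)-M(p)$. The same values give

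$$
H(p_1)>10^{-5},\qquad-10^{-3}<H'(p_1)<0.\tag{A15}
$$

We show that $H>0$ on $[1/2,p_0]$ by considering three ranges.

(i) *$1/2\le p\le0.7$.* Put $d=p-1/2\le0.2$. Lemma A6 gives $M(p)\le1/(2\pi)-d^2/2$. Hence $H(p)>0.007-0.165d^2>0$.

(ii) *$0.7\le p\le p_1$.* At $u=5$ we have $\lambda>4$, so $w-c<1/2$ and $p(5)<\Phi(1/2)<0.7$. Thus $u<5$ in this range. For $u\le3$, we have $\eta\ge\eta(3)>1.45$, and so $M''<-1.45$. For $3\le u\le5$, we have $v\le v(3)<0.09$ and $\eta\ge\eta(5)>1.248$, and so

$$
M''=-2+\frac{(2-\eta)^2}{1-2v/\eta}<-2+\frac{0.752^2}{1-0.18/1.248}<-1.335.
$$

In both cases $H''=-1.33-M''>0$. Convexity and (A15) give $H(p)\ge H(p_1)>0$.

(iii) *$p_1\le p\le p_0$.* In the interior of this range $u<3$, so $H''>0.12$. With $d=p-p_1$,

$$
H(p)>10^{-5}-10^{-3}d+0.06\,d^2\ge10^{-5}-\frac{10^{-6}}{0.24}>0.
$$

Therefore $\kappa_*<0.665$. Statement (8) and its case of equality follow from Lemma 1 and Theorem 1. □

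## Appendix E. Proof of Theorems 3 and 4

**Proof of Theorem 3.** Write $\boldsymbol y_n=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}\boldsymbol X_n$. For fixed $\boldsymbol U$, the event in (9) is $\sum_nU_n\boldsymbol X_n\in A$, and this sum has law $\gamma$. Thus $\hat p_3$ is unbiased.

Let $\tilde{\boldsymbol U}$ be an independent copy of $\boldsymbol U$. Given both weight vectors, the two sums are jointly Gaussian with cross-covariance $\rho\boldsymbol I$, where $\rho=\langle\boldsymbol U,\tilde{\boldsymbol U}\rangle$. Let $W_l$ be the squared norm of the degree-$l$ Hermite component of $\mathbf 1_A$. Mehler's formula gives

$$
\mathbb E[(\hat p_3-p)^2]=\sum_{l\ge1}W_l\,\mathbb E\rho^l,\qquad W_1+W_2=V(A),\qquad\sum_{l\ge1}W_l=p(1-p).
$$

Put $m=N-1$. Then $\rho=(1+mT)/N$, where $T$ is one coordinate of a uniform unit vector in $\mathbb R^m$. The odd moments of $T$ vanish, $\mathbb ET^2=1/m$, and $\mathbb ET^4=3/(m(m+2))$. Hence

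$$
\mathbb E\rho=\mathbb E\rho^2=\frac1N,\qquad\mathbb E\rho^3=\frac{1+3m}{N^3}\le\frac3{N^2},\qquad\mathbb E\rho^4\le\frac{1+6m+3m^2}{N^4}\le\frac3{N^2}.
$$

Since $|\rho|\le1$, all higher moments are also at most $3/N^2$. Therefore

$$
\mathcal R_N(\hat p_3)\le\Big(1-\frac3N\Big)\frac{V(A)}{p(1-p)}+\frac3N.
$$

For $N\ge3$, Theorems 1 and 2 now give (10). □

**Proof of Theorem 4.** By Theorem 3, the minimax ratio is at most $\kappa_*+3/N$ in either model. It suffices to prove the lower bounds in the diagonal model, which is contained in the full model.

Take the line parallel to the first axis through an interior point of $S$. It meets $S$ in a segment whose relative interior lies in the interior of $S$. Let $[a_0,b_0]$ be the range of the first coordinate on this segment. The interval $I_{p_*}$ is bounded, so we can choose $\boldsymbol\mu$ on the line and $\sigma>0$ such that

$$
([a_0,b_0]-\mu_1)/\sigma=I_{p_*}.
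$$

Let $A_\varepsilon$ be the standardized region for $\boldsymbol\Sigma_\varepsilon=\operatorname{diag}(\sigma^2,\varepsilon^2,\dots,\varepsilon^2)$. As $\varepsilon\to0$, we have $\mathbf 1_{A_\varepsilon}(\boldsymbol x)\to\mathbf 1_{I_{p_*}}(x_1)$ whenever $x_1$ is not an endpoint of $I_{p_*}$. The convergence therefore holds in $L^2(\gamma)$, and

$$
K_\varepsilon:=\frac{V_{\rm diag}(A_\varepsilon)}{\gamma(A_\varepsilon)(1-\gamma(A_\varepsilon))}\longrightarrow\kappa_*.
$$

By Part 2 of Lemma 1, every unbiased estimator has $\sup\mathcal R_N\ge K_\varepsilon$ for every $N$. For an arbitrary sequence of estimators, apply Part 3 on shrinking neighbourhoods of $(\boldsymbol\mu,\boldsymbol\Sigma_\varepsilon)$. Since $p(1-p)$ is continuous in the parameters, this gives $\liminf_N\sup\mathcal R_N\ge K_\varepsilon$. Letting $\varepsilon\to0$ proves both lower bounds. □
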